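# Concentration bounds for optimized conditional value-at-risk: The general convex case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Risk-averse decisions are commonly found by minimizing a sample estimate of Conditional Value-at-Risk (CVaR), often with importance sampling. We bound the probability that the resulting minimum understates the true minimal risk, assuming only that the loss is convex in the decision. The bound is non-asymptotic, has the exact large-deviation exponent, and needs no moment, density, Lipschitz or compactness condition. It follows from a Chernoff inequality for the optimal value of any convex stochastic program in $d$ variables whose cost is bounded below at each decision. The deviation probability is at most $(9+5r/d)^{8d}e^{-r}$, where $r$ is the smallest Chernoff exponent of a *fixed* decision, computed with $4d$ samples discarded. Both the degree of the prefactor and the number of discarded samples have the optimal order in $d$.

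## 1 Introduction

A decision with a small average cost can still be ruinous on rare occasions. Conditional Value-at-Risk (CVaR) measures this exposure by averaging the loss over the worst $1-\alpha$ fraction of outcomes. It is popular largely because it can be optimized: if the loss is convex in the decision, then minimizing CVaR is a convex program (Rockafellar and Uryasev, 2000). In practice the program is solved on samples. When $\alpha$ is near one, these are often drawn by importance sampling (Deo and Murthy, 2023).

The sampled minimum can err in two directions. Overestimation is easy to control, because the minimum is at most the sample mean at any fixed decision. Underestimation is more dangerous and harder to analyse, because the optimizer seeks out decisions that the sample flatters.

For a single bounded loss, both directions were treated by Brown (2007) and Wang and Gao (2010). Kolla et al. (2018) bounded overestimation for sub-Gaussian and sub-exponential losses, and left lower deviations and importance sampling as open problems. Two-sided bounds for a single loss under plain sampling followed (Prashanth et al., 2020; Prashanth and Bhat, 2022), as did an estimator suited to heavy tails (Bartl and Eckstein, 2024). Sharp results on exponents and on importance sampling are asymptotic (Gao and Wang, 2011; Sun and Hong, 2010; Hult and Nyquist, 2016).

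When a decision is also optimized, finite-sample bounds come from covering arguments (Shapiro et al., 2021; Bartl and Tangpi, 2020; Oliveira and Thompson, 2023) or from control of subgradients (Guigues et al., 2016; Liu and Tong, 2024). The latter bounds can be free of the dimension. Both approaches assume moments together with quantitative regularity or geometry, and neither gives the true exponent. An exact theory based on convexity alone is known for sampled *hard constraints* (Campi and Garatti, 2008).

In this paper, we obtain a theory of that kind for sample *averages*. We show that minimizing over $d$ convex variables changes Chernoff's bound in only two ways: $O(d)$ samples are discarded, and a polynomial of degree $O(d)$ in the exponent appears as a prefactor. The prefactor has no further dependence on the sample size, the distribution or the feasible set. We know of no earlier bound with the exact exponent in this generality. For CVaR, it covers lower deviations and importance sampling together, for arbitrary tails and with the decision optimized.

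Section 2 defines the estimators, and Section 3 states the bounds. The proofs are in Section 4, and Section 5 concludes.

## 2 Background

Fix $\alpha\in(0,1)$ and write $\beta=1-\alpha$. The Value-at-Risk (VaR) and the CVaR of a r.v. $X$ are

$$v_\alpha(X)=\inf\{t:\mathbb P[X\le t]\ge\alpha\},\qquad c_\alpha(X)=\inf_{t\in\mathbb R}\Big\{t+\frac1\beta\,\mathbb E(X-t)^+\Big\}.$$

Let $\xi,\xi_1,\dots,\xi_n$ be i.i.d. elements of an arbitrary measurable space. From now on, $\mathbb P$ and $\mathbb E$ refer to this *sampling law*. Risk is assessed under a *target law*, whose density with respect to the sampling law is $L(\xi)\ge0$. Plain sampling is the case $L\equiv1$. A decision $u\in U\subseteq\mathbb R^{d-1}$, where $d\ge1$, incurs the loss $X(u,\xi)$.

**(A1)** The set $U$ is nonempty and convex. The loss $X$ is real-valued, convex in $u$ and measurable in $\xi$.

The minimal CVaR and its estimator, either of which may be infinite, are

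$$c_\alpha=\inf_{u,t}\Big\{t+\frac1\beta\,\mathbb E\big[L(\xi)(X(u,\xi)-t)^+\big]\Big\},\qquad 
\hat c_{n,\alpha}=\inf_{u,t}\Big\{t+\frac1{n\beta}\sum_{i=1}^nL(\xi_i)(X(u,\xi_i)-t)^+\Big\}.$$

For $d=1$ and $L\equiv1$, the estimator is the usual empirical CVaR.

More generally, we study the optimal value of a sampled convex program,

$$\hat z_n=\inf_{\theta\in\Theta}\frac1n\sum_{i=1}^nf(\theta,\xi_i).$$

**(A2)** The set $\Theta\subseteq\mathbb R^d$ is nonempty and convex. The cost $f$ is real-valued, convex in $\theta$ and measurable in $\xi$. There is a Borel function $a:\Theta\to\mathbb R$ such that $h(\theta,\xi):=f(\theta,\xi)-a(\theta)\ge0$.

Every nonnegative convex loss satisfies (A2) with $a=0$. Under (A1), CVaR satisfies (A2) even if $X$ is unbounded in both directions, with

$$\theta=(u,t),\qquad a(\theta)=t,\qquad h(\theta,\xi)=L(\xi)(X(u,\xi)-t)^+/\beta.\tag{1}$$

For $\lambda\ge0$, let $\psi_\theta(\lambda)=-\ln\mathbb E\,e^{-\lambda h(\theta,\xi)}$. This function is finite, nonnegative, continuous and concave, and $\psi_\theta(0)=0$. For a fixed $\theta$, Chernoff's inequality reads

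$$\mathbb P\Big[\frac1n\sum_{i=1}^nf(\theta,\xi_i)\le x\Big]\le\exp\Big(-\sup_{\lambda\ge0}\big\{n\psi_\theta(\lambda)-n\lambda(x-a(\theta))\big\}\Big).\tag{2}$$

## 3 Concentration bounds

We give a bound for general convex programs, then two bounds for CVaR, and finally a result on their sharpness. For $n>4d$, define

$$R_n(x)=\inf_{\theta\in\Theta}\ \sup_{\lambda\ge0}\big\{(n-4d)\,\psi_\theta(\lambda)-n\lambda(x-a(\theta))\big\},\qquad G_d(r)=\Big(9+\frac{5r}d\Big)^{8d}e^{-r}.$$

Thus $R_n(x)$ is the smallest exponent in (2) after $4d$ of the terms $h(\theta,\xi_i)$ have been discarded. The following is the main result.

**Proposition 1 (*Concentration bound for convex stochastic programs*).** *Suppose that (A2) holds and $n>4d$. For every $x\in\mathbb R$ and every finite $r\in[0,R_n(x)]$,*

$$\mathbb P[\hat z_n<x]\le G_d(r).$$

*Proof.* See Section 4.1.

A direct calculation gives $G_d(r_\delta)\le\delta$ for

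$$r_\delta=\ln\frac1\delta+8d\,\ln\Big(230+\frac7d\ln\frac1\delta\Big).$$

A fixed decision needs the exponent $\ln(1/\delta)$ for confidence $1-\delta$, and the optimized value needs only $r_\delta=O(d+\ln(1/\delta))$. There is no $\ln n$ term, and the coefficient of $\ln(1/\delta)$ is one.

For CVaR, the relevant rate function is

$$I_\beta(x)=\inf_{u\in U,\;t\le x}\ \sup_{\lambda\ge0}\Big\{-\ln\mathbb E\,e^{-\lambda L(\xi)(X(u,\xi)-t)^+}-\lambda\beta(x-t)\Big\}.$$

It is defined for all $\beta>0$ and is nonincreasing in both $\beta$ and $x$.

**Proposition 2 (*CVaR concentration bound: arbitrary tails*).** *Suppose that (A1) holds and $n>4d$. Let $\beta_n=\beta n/(n-4d)$. For every $x\in\mathbb R$ and every finite $r$ with $0\le r\le(n-4d)\,I_{\beta_n}(x)$,*

$$\mathbb P[\hat c_{n,\alpha}<x]\le G_d(r).$$

*If $U$ is compact and $X$ is lower semicontinuous in $u$, in particular if $d=1$, then $\lim_nI_{\beta_n}(x)>0$ for every $x<c_\alpha$.*

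*Proof.* See Section 4.2.

In the latter case, underestimation is exponentially unlikely even if the loss has no mean and the likelihood ratio has infinite variance. A second moment in the tail makes the exponent explicit.

**Proposition 3 (*CVaR concentration bound: finite second moment*).** *Suppose that (A1) holds, $\alpha>1/2$ and $c_\alpha$ is finite. Let $\tau(u)$ be the VaR of $X(u,\cdot)$ at level $1-2\beta$ under the target law, and put $T_u=L(\xi)\,\mathbb I\{X(u,\xi)\ge\tau(u)\}$. Let $\sigma,\nu>0$ satisfy, for all $u\in U$,*

$$\mathbb E\big[T_u^2\,(X(u,\xi)-\tau(u))^2\big]\le\beta^2\sigma^2,\qquad 4\,\mathbb E[T_u^2]\le\nu^2(\mathbb ET_u)^2.$$

*If $r>0$ and $\Delta:=\sqrt{2r/n}+4d/n\le1/\nu$, then*

$$\mathbb P[\hat c_{n,\alpha}<c_\alpha-\sigma\Delta]\le G_d(r).$$

*Proof.* See Section 4.3.

Hence $O\big((\nu^2+\sigma^2/\epsilon^2)(d+\ln\frac1\delta)\big)$ samples ensure that $\hat c_{n,\alpha}\ge c_\alpha-\epsilon$ with probability at least $1-\delta$.

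To see the effect of the sampler, suppose that $L\le M\beta$ on the events $\{X(u,\xi)\ge\tau(u)\}$. Suppose also that, under the target law, the excess over $\tau(u)$ has second moment at most $s^2$ given that it is positive. Then we may take $\nu^2=2M$ and $\sigma^2=2Ms^2$. Plain sampling has $M=1/(1-\alpha)$, whereas a sampler with bounded $M$ removes this factor from the sample size.

**Proposition 4 (*Sharpness*).**

*(a) Under (A1), we have $\lim_n\frac1n\ln\mathbb P[\hat c_{n,\alpha}\le x]=-I_\beta(x)$ whenever $I_{\beta+s}(x+s)\to I_\beta(x)$ as $s\downarrow0$. This condition holds for almost every $(\beta,x)$.*

*(b) If Proposition 1 holds with a function $G$ in place of $G_d$, then $G(r)\ge e^{-r}\sum_{j=0}^dr^j/j!\ge(r/d)^de^{-r}$.*

*(c) Fix $n>4d$. Suppose that Proposition 1 holds with $k_0$ discarded samples in place of $4d$, and with a function $G(r)=e^{-r+o(r)}$ in place of $G_d$. Then $k_0\ge\lfloor d/2\rfloor$.*

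*Proof.* See Section 4.4.

## 4 Proofs

### 4.1 Proof of Proposition 1

The plan is to replace the optimizer by a decision computed from a small subsample, so that Chernoff's argument applies to the remaining samples. We first perturb the weights of the samples slightly. We then compare the perturbed weights with independent exponential weights, and finally delete those weights one at a time. Each comparison is cheap because the optimality of a given point depends on only $2d$ linear functions of the weights.

Exponential weights are those of the Bayesian bootstrap (Rubin, 1981; Newton and Raftery, 1994). The deletion argument is modelled on scenario optimization (Campi and Garatti, 2008) and stable sample compression (Bousquet et al., 2020).

We use the theorem of Prékopa (1973) that marginals of log-concave functions are log-concave. In particular, a real r.v. $Z$ with a log-concave density has a log-concave distribution function $F$ and a nondecreasing hazard rate. Two standard facts follow.

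* **(F1)** We have $\mathbb P[Z\le\mathbb EZ]\ge1/e$, since $\ln F(\mathbb EZ)\ge\mathbb E\ln F(Z)=-1$.
* **(F2)** If $Z\ge0$ and its density tends to $q$ at $0+$, then $q\,\mathbb EZ\le1$. Indeed, the density is at least $q(1-F)$ on $(0,\infty)$, and we integrate.

Let $\omega$ denote a vector of independent exponential r.v.s with mean one. Write $\omega^S$ for $\omega$ with the coordinates outside $S$ set to zero, and $\omega^{(i)}$ for $\omega$ with only coordinate $i$ set to zero.

A **$k$-cone** is a set $C=\{w\in\mathbb R_+^N:Aw\in B\}$, where $A:\mathbb R^N\to\mathbb R^k$ is linear and $B$ is a Borel set invariant under positive scaling.

**Lemma 1.** *Let $C\subseteq\mathbb R^N_+$ be a $k$-cone with $\mathbb P[\omega\in C]>0$. Put*

$$\mu_i=\mathbb E[\omega_i\mid\omega\in C],\qquad q_i=\mathbb P[\omega^{(i)}\in C]\,/\,\mathbb P[\omega\in C].$$

*Then $\sum_i\mu_i=N$ and $\sum_i\min\{1,\sqrt{\mu_iq_i}\}\ge N-k$.*

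*Proof.* The first claim holds because $\sum_i\omega_i$ is independent of $\omega/\sum_i\omega_i$.

Let $j\le k$ be the rank of $A$. The second claim is trivial if $j=0$ or $j=N$, so assume otherwise. Let $V=\ker A$, let $\Pi$ be the orthogonal projection onto $V^\perp$, and put $Y=\Pi\omega$ and $Y^{(i)}=\Pi\omega^{(i)}$. Let $\mathcal I$ be the set of coordinates that do not vanish identically on $V$.

The vector $Y$ has a log-concave density $p$ on $V^\perp$. For $i\in\mathcal I$, the projection maps $\{w:w_i=0\}$ onto $V^\perp$, so $Y^{(i)}$ also has a log-concave density $p_i$. Where $p(y)>0$, define

$$\mu(y)=\mathbb E[\omega\mid Y=y],\qquad q_i(y)=p_i(y)/p(y).$$

Given $Y=y$, the coordinate $\omega_i$ has the log-concave density $t\mapsto e^{-t}p_i(y-t\,\Pi e_i)/p(y)$ on $(0,\infty)$. Since $p_i$ is continuous almost everywhere, (F2) gives

$$\mu_i(y)\,q_i(y)\le1\qquad\text{for }i\in\mathcal I\text{ and almost every }y.\tag{3}$$

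Now fix $v\in V$ and a smooth, compactly supported function $\varphi$ on $V^\perp$. The vector field $\Phi(w)=\varphi(\Pi w)(w-\Pi w-v)$ takes values in $V$ and has divergence $(N-j)\varphi(\Pi w)$. Integration by parts gives $\mathbb E\,\partial_i\Phi_i(\omega)=\mathbb E\,\Phi_i(\omega)-\mathbb E\,\Phi_i(\omega^{(i)})$. Summing over $i$, we get

$$(N-j)\,\mathbb E\varphi(Y)=\mathbb E\big[\varphi(Y)\langle\mathbf 1,\omega-Y-v\rangle\big]+\sum_{i\in\mathcal I}\mathbb E\big[\varphi(Y^{(i)})(Y^{(i)}_i+v_i)\big].$$

As $\varphi$ is arbitrary, for almost every $y$ with $p(y)>0$,

$$N-j=\langle\mathbf 1,\mu(y)-y-v\rangle+\sum_{i\in\mathcal I}q_i(y)(y_i+v_i).$$

This identity is affine in $v$, so outside a single null set it holds for all $v\in V$. The choice $v=\mu(y)-y\in V$ gives

$$\sum_{i\in\mathcal I}\mu_i(y)\,q_i(y)=N-j.\tag{4}$$

Whether $w\in\mathbb R^N_+$ belongs to $C$ depends only on $\Pi w$. Hence $\mu_i=\mathbb E[\mu_i(Y)\mid\omega\in C]$, and $q_i\ge\mathbb E[q_i(Y)\mid\omega\in C]$ for $i\in\mathcal I$. By the Cauchy–Schwarz inequality and (3),

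$$\min\{1,\sqrt{\mu_iq_i}\}\ge\mathbb E\big[\sqrt{\mu_i(Y)q_i(Y)}\bigm|\omega\in C\big]\ge\mathbb E\big[\mu_i(Y)q_i(Y)\bigm|\omega\in C\big].$$

Sum over $i\in\mathcal I$ and apply (4). ∎

Identity (4) is a version of the recurrence for multivariate splines of Micchelli (1980). Inequality (3) is analogous to the bounds on cone volumes about a centroid in Henk and Linke (2014).

**Lemma 2.** *Let $n>k\ge1$ and $\rho>1$. Put $m=k+\lfloor(n-k)/\rho\rfloor$ and $c=(m-k)/(n-k)$, so that $0\le c\le1/\rho$. For every $k$-cone $C\subseteq\mathbb R_+^n$ and all numbers $g_1,\dots,g_n\in(0,K]$,*

$$\binom nm^{-1}\sum_{|S|=m}\mathbb P[\omega^S\in C]\prod_{i\notin S}g_i\ \ge\ (1+\rho)^{-2k}\,\mathbb P[\omega\in C]\,\Big(K^{-k}\prod_{i=1}^ng_i\Big)^{1-c}.$$

*Proof.* Let $z_i=\ln(K/g_i)\ge0$ and $z(S)=\sum_{i\in S}z_i$. Set $c_m=1$ and $c_s=c_{s-1}\big(1-\frac1{s-k}\big)$ for $m<s\le n$, so that $c_n=c$. Define

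$$\Psi(S)=\mathbb P[\omega^S\in C]\,\exp\big(c_{|S|}\,z(S)\big).$$

We claim that, for $|S|=s>m$,

$$\frac1s\sum_{i\in S}\Psi(S\setminus\{i\})\ge\Big(1-\frac ks\Big)^2\Psi(S).\tag{5}$$

We may assume $\Psi(S)>0$. The restriction of $C$ to the coordinates in $S$ is a $k$-cone, to which we apply Lemma 1. This provides numbers $0\le\pi_i\le\min\{1,\sqrt{\mu_iq_i}\}$ with $\sum_{i\in S}\pi_i=s-k$. Using $\sum_{i\in S}\mu_i=s$, the Cauchy–Schwarz inequality and then Jensen's inequality, we obtain

$$s\sum_{i\in S}q_ie^{-c_{s-1}z_i}\ge\Big(\sum_{i\in S}\pi_ie^{-c_{s-1}z_i/2}\Big)^2\ge(s-k)^2\exp\Big(-\frac{c_{s-1}\,z(S)}{s-k}\Big).$$

The last step also uses $\sum_i\pi_iz_i\le z(S)$. Multiplying by $s^{-2}\,\mathbb P[\omega^S\in C]\,e^{c_{s-1}z(S)}$ proves (5).

Average (5) over $S$ and iterate from $s=n$ down to $s=m+1$. Since

$$\prod_{s=m+1}^n\frac s{s-k}=\prod_{j=0}^{k-1}\frac{n-j}{m-j}\le\Big(\frac{n-k+1}{m-k+1}\Big)^k\le(1+\rho)^k,$$

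the average of $\Psi$ over sets of size $m$ is at least $(1+\rho)^{-2k}\Psi(\{1,\dots,n\})$. To finish, multiply by $K^{n-m}\exp(-\sum_{i=1}^nz_i)$ and use $n-m=(1-c)(n-k)$. ∎

**Lemma 3.** *Let $\kappa$ be a power of two, and let $\bar\omega$ be the average of $\kappa$ independent copies of $\omega\in\mathbb R^n_+$.*

*(a) Every $k$-cone $C$ satisfies $\mathbb P[\bar\omega\in C]\le\kappa^k\,\mathbb P[\omega\in C]$.*

*(b) Partition $\mathbb R^n_+$ into finitely many $k$-cones. For each cell $C$ of positive probability, let $\mu_i(C)=\mathbb E[\bar\omega_i\mid\bar\omega\in C]$. Then $\sum_i\mu_i(C)=n$, and*

$$\sum_C\mathbb P[\bar\omega\in C]\sum_{i=1}^n\big(\sqrt{\mu_i(C)}-1\big)^2\le\frac{3k}\kappa.$$

*Proof.* (a) The vector $A\omega$ has a log-concave density $p$ on the range of $A$, whose dimension is $j\le k$. The average of two independent copies has density

$$2^j\int p(y+z)p(y-z)\,dz\le2^jp(y)\int\sqrt{p(y+z)p(y-z)}\,dz\le2^jp(y).$$

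That density is again log-concave, so we may iterate $\log_2\kappa$ times.

(b) Regard the cells as $k$-cones in the $N=n\kappa$ underlying exponential variables. The AM–GM inequality gives $q+2\sqrt\mu\ge3(\mu q)^{1/3}\ge3\min\{1,\sqrt{\mu q}\}$. Hence, by Lemma 1,

$$\sum_{l=1}^N\big(q_l(C)+2\sqrt{\mu_l(C)}\big)\ge3(N-k).$$

Since $\sum_l\mu_l(C)=N$, this rearranges to

$$\sum_{l=1}^N\big(\sqrt{\mu_l(C)}-1\big)^2\le3k+\sum_{l=1}^N\big(q_l(C)-1\big).$$

The cells are disjoint, so $\sum_C\mathbb P[\bar\omega\in C]\,q_l(C)\le1$ for each $l$. The left side therefore has average at most $3k$ over the cells. By symmetry, the $\kappa$ variables that make up $\bar\omega_i$ all have conditional mean $\mu_i(C)$. Both claims follow. ∎

**Lemma 4.** *Let $\rho>1$, $\gamma=1/\rho$ and $b=2\rho(1+\rho)$. For all $y\le\rho$ and $\mu\ge0$,*

$$\ln\big(\gamma+(1-\gamma)e^y\big)\ge(1-\gamma)\mu y-b(\sqrt\mu-1)^2.$$

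*Proof.* Write $s=1-\gamma$. The maximum of the right side over $\mu$ is $sy/(1-sy/b)$. The left side and this maximum both vanish at $y=0$. Their derivatives are $s/(s+\gamma e^{-y})$ and $s/(1-sy/b)^2$, respectively. For $y\le0$,

$$s+\gamma e^{-y}\ge1+\gamma|y|+\gamma y^2/2\ge(1+\gamma|y|/2)^2\ge(1-sy/b)^2.$$

For $0\le y\le\rho$, the bound $1-e^{-y}\ge y/(1+\rho)$ gives

$$s+\gamma e^{-y}\le1-2y/b\le(1-sy/b)^2.$$

Thus the left side minus the maximum is smallest at $y=0$. ∎

We now prove Proposition 1. Put $k=2d$. If $r\le2k$, then $G_d(r)\ge1$. By continuity of $G_d$, we may therefore assume $2k<r<R_n(x)$. Set $\rho=r/k$, and take $m,c,\gamma,b$ as in Lemmas 2 and 4. Let $\kappa$ be the power of two with $9b\le\kappa<18b$.

**Step 1: reduction to generic piecewise affine costs.** A finite convex function is continuous on the relative interior of $\Theta$, and its infimum there equals its infimum on $\Theta$. Take the convex hulls of the initial segments of a sequence dense in the relative interior. The event $\{\hat z_n<x\}$ is the increasing union of the corresponding events for these polytopes. Shrinking $\Theta$ cannot decrease $R_n(x)$. So we may assume that $\Theta$ is a polytope and that $f(\cdot,\xi)$ is continuous.

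Fix $\eta>0$, and enumerate the maxima of finitely many affine functions with rational coefficients. Choose the first one that lies between $f(\cdot,\xi)$ and $f(\cdot,\xi)+\eta$ on $\Theta$. This choice is measurable in $\xi$. Add an independent uniform variable on $[0,\eta]$ to each affine piece, and regard these variables as part of $\xi$.

The new cost lies between $f$ and $f+2\eta$. With the same function $a$, its exponent $R_n(x)$ is no smaller. Its optimal value is below $x$ whenever the original one is below $x-2\eta$. Since we can let $\eta\downarrow0$, it suffices to treat the new cost, which we again call $f$.

Write $f_i=f(\cdot,\xi_i)$. Almost surely, the following holds.

> **(G)** At each point of $\mathbb R^d$, at most $d$ of the functions $f_1,\dots,f_n$ fail to be locally affine.

Indeed, if $f_i$ is not locally affine at $\theta$, then two of its pieces agree at $\theta$. Ties for $d+1$ different indices give $d+1$ linear equations in $d$ unknowns. Given the unperturbed pieces, their right sides are independent and have densities, so the system is almost surely inconsistent. There are finitely many such systems.

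**Step 2: optimality regions are $k$-cones.** Fix a sample satisfying (G). For $w\in\mathbb R_+^n$, let $\hat\theta(w)$ be the lexicographically first minimizer of $\sum_iw_if_i$ on $\Theta$. Subdivide $\Theta$ into finitely many polytopes on which all the $f_i$ are affine. Then $\hat\theta(w)$ is a vertex of one of them, so it takes finitely many values. It is also semialgebraic, hence measurable, in $w$ and the coefficients of the $f_i$.

Let $C_\theta=\{w:\hat\theta(w)=\theta\}$, and let $J$ index the functions that are not locally affine at $\theta$. For a convex function, being the lexicographically first minimizer is a local property. Hence $w\in C_\theta$ if and only if $\theta$ is the lexicographically first minimizer on $\Theta$ of

$$\Big\langle\sum_{i\notin J}w_i\nabla f_i(\theta),\ \cdot\ \Big\rangle+\sum_{i\in J}w_if_i.$$

This condition is invariant under scaling and involves $d+|J|\le k$ linear functions of $w$. So $C_\theta$ is a $k$-cone.

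**Step 3: a statistic with mean one.** For each $\theta$, let $\lambda_\theta$ be the smallest $\lambda\ge0$ such that

$$(n-k)\,\psi_\theta(\lambda)-n\lambda(x-a(\theta))=r.\tag{6}$$

To see that it exists, consider the concave function $(n-2k)\psi_\theta(\lambda)-n\lambda(x-a(\theta))$. It vanishes at zero and exceeds $r$ at some $\lambda_1$, because $r<R_n(x)$. The left side of (6) is at least this function, so $\lambda_\theta$ exists and lies in $[0,\lambda_1]$. By concavity, the function is nonnegative at $\lambda_\theta$. Comparison with (6) then gives

$$\phi_\theta:=\psi_\theta(\lambda_\theta)\le r/k=\rho.\tag{7}$$

The map $\theta\mapsto\lambda_\theta$ is deterministic. It is Borel because the left side of (6) is Borel in $\theta$ and continuous in $\lambda$. Define

$$g(\theta,\xi)=\gamma+(1-\gamma)\exp\big(\phi_\theta-\lambda_\theta h(\theta,\xi)\big).$$

Then $0<g(\theta,\xi)\le e^{\phi_\theta}$, and $\mathbb E\,g(\theta,\xi)=1$ for every $\theta$. With $\omega$ independent of the sample, put

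$$W=\binom nm^{-1}\sum_{|S|=m}\mathbb E_\omega\Big[\prod_{i\notin S}g\big(\hat\theta(\omega^S),\xi_i\big)\Big].$$

The point $\hat\theta(\omega^S)$ is independent of $(\xi_i)_{i\notin S}$, so $\mathbb EW=1$.

**Step 4: the statistic is large when $\hat z_n<x$.** Fix a sample that satisfies (G) and $\hat z_n<x$. Probabilities in this step refer to the weights only. Choose $\theta^*$ with $\sum_i(f_i(\theta^*)-x)<0$, and let

$$H=\Big\{w:\sum_iw_i(f_i(\theta^*)-x)\le0\Big\},\qquad p_\theta=\mathbb P[\bar\omega\in C_\theta\cap H].$$

By (F1), $\sum_\theta p_\theta\ge1/e$. When $p_\theta>0$, define

$$\mu_i^\theta=\mathbb E[\bar\omega_i\mid\bar\omega\in C_\theta\cap H],\qquad D_\theta=b\sum_i\Big(\sqrt{\mu_i^\theta}-1\Big)^2.$$

The sets $C_\theta\cap H$ and $C_\theta\setminus H$ form a partition into $(k+1)$-cones. Lemma 3(b) gives $\sum_i\mu^\theta_i=n$ and $\sum_\theta p_\theta D_\theta\le(k+1)/3$. By Jensen's inequality and $k\ge2$,

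$$\sum_\theta p_\theta e^{-D_\theta}\ge\exp\Big(-1-\frac{e(k+1)}3\Big)\ge e^{-2k}.\tag{8}$$

For $w\in C_\theta\cap H$, we have $\sum_iw_if_i(\theta)\le\sum_iw_if_i(\theta^*)\le x\sum_iw_i$. Taking conditional expectations gives

$$\sum_i\mu_i^\theta\,h(\theta,\xi_i)\le n(x-a(\theta)).$$

By (7), Lemma 4 applies with $y=\phi_\theta-\lambda_\theta h(\theta,\xi_i)$ and $\mu=\mu_i^\theta$. Summing over $i$ and using (6), we obtain

$$\sum_i\ln g(\theta,\xi_i)\ge(1-\gamma)\big(n\phi_\theta-n\lambda_\theta(x-a(\theta))\big)-D_\theta=(1-\gamma)(r+k\phi_\theta)-D_\theta.$$

Since $\gamma r=k$ and $\gamma\phi_\theta\le1$, the right side is at least $k\phi_\theta+r-2k-D_\theta$. Also $cr\le k$, and therefore

$$\Big(e^{-k\phi_\theta}\prod_{i=1}^ng(\theta,\xi_i)\Big)^{1-c}\ge e^{r-3k-D_\theta}.\tag{9}$$

Now expand $W$ according to the value $\theta$ of $\hat\theta(\omega^S)$, and keep the terms with $p_\theta>0$. Apply Lemma 2 to each $C_\theta$ with $K=e^{\phi_\theta}$, and then use (9). Lemma 3(a) gives $\mathbb P[\omega\in C_\theta]\ge\kappa^{-k}p_\theta$. Together with (8), this yields

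$$W\ge(1+\rho)^{-2k}\kappa^{-k}\,e^{r-3k}\sum_\theta p_\theta e^{-D_\theta}\ge\frac{e^r}{\big(36\,e^5(1+\rho)^4\big)^k}\ge\frac1{G_d(r)}.$$

Here we used $\kappa<36(1+\rho)^2$, $36e^5<9^4$ and $9(1+\rho)\le9+5r/d$.

Since $\mathbb EW=1$, Markov's inequality completes the proof. ∎

### 4.2 Proof of Proposition 2

Apply Proposition 1 to (1). Points with $t>x$ have an infinite supremum over $\lambda$ and can be omitted from $R_n(x)$. Rescaling $\lambda$ by $\beta$ shows that $R_n(x)=(n-4d)I_{\beta_n}(x)$. This proves the bound.

For the second claim, note that $I_{\beta_n}(x)$ is nonnegative and nondecreasing in $n$. If its limit is zero, then there are $u_n\in U$ and $t_n\le x$ such that

$$\mathbb E\,e^{-\lambda L(X(u_n,\xi)-t_n)^+}\ge e^{-1/n-\lambda\beta_n(x-t_n)}\qquad\text{for all }\lambda\ge0.$$

Pass to a subsequence along which $u_n\to u$ and $t_n\to t\in[-\infty,x]$.

If $t$ is finite, then lower semicontinuity and Fatou's lemma give $\mathbb E\,e^{-\lambda L(X(u,\xi)-t)^+}\ge e^{-\lambda\beta(x-t)}$. Subtract both sides from one, divide by $\lambda$, and let $\lambda\downarrow0$. This gives $\mathbb E[L(X(u,\xi)-t)^+]\le\beta(x-t)$, which contradicts $x<c_\alpha$.

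If $t=-\infty$, first replace $\lambda$ by $\lambda/(x-t_n)$. The same argument then gives $\mathbb EL\le\beta$, which contradicts $\mathbb EL=1$. ∎

### 4.3 Proof of Proposition 3

Since $\nu\ge2$, the condition on $\Delta$ implies $n>4d$. Let $x=c_\alpha-\sigma\Delta$. Fix $\theta=(u,t)$ and write $\tau=\tau(u)$. Define

$$Z=\frac{L(\xi)}\beta\big(X(u,\xi)-\max\{t,\tau\}\big)^++(\tau-t)^+\,\frac{2T_u}{\mathbb ET_u},\qquad s=\sigma+\nu(\tau-t)^+.$$

Since $\mathbb ET_u\ge2\beta$, we have $0\le Z\le h(\theta,\xi)$. Minkowski's inequality gives $\mathbb EZ^2\le s^2$. The definition of $c_\alpha$ gives $t+\mathbb EZ\ge c_\alpha+(\tau-t)^+$. As $\nu\Delta\le1$, it follows that $t+\mathbb EZ-x\ge s\Delta$.

The inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ implies $\psi_\theta(\lambda)\ge\lambda\,\mathbb EZ-\lambda^2s^2/2$. Using also $\mathbb EZ\le s$, we get

$$(n-4d)\,\psi_\theta(\lambda)-n\lambda(x-t)\ge\lambda s\,(n\Delta-4d)-\frac{n\lambda^2s^2}2.$$

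At $\lambda s=\sqrt{2r/n}$, the right side equals $r$. Hence $R_n(x)\ge r$, and Proposition 1 applies. ∎

### 4.4 Proof of Proposition 4

(a) We use Cramér's theorem in the following form (Cerf and Petit, 2011). For arbitrary i.i.d. real r.v.s $Z_i$ and every $y\in\mathbb R$,

$$\lim_n\frac1n\ln\mathbb P\Big[\frac1n\sum_{i=1}^nZ_i\le y\Big]=-\sup_{\lambda\ge0}\big\{-\ln\mathbb E\,e^{-\lambda Z_1}-\lambda y\big\}.$$

Applying this at each fixed $(u,t)$ shows that the lower limit in (a) is at least $-I_\beta(x)$. For $s>0$, we eventually have $\beta_n\le\beta+s$. Proposition 2 at level $x+s$ then shows that the upper limit is at most $-I_{\beta+s}(x+s)$. Let $s\downarrow0$.

Along each line of direction $(1,1)$ in the $(\beta,x)$ plane, $I$ is monotone and has at most countably many discontinuities. Fubini's theorem gives the last assertion.

(b) Fix $s>r$, and put $\eta=s/n$ with $n$ large. Let $\Theta$ be the $d$-dimensional simplex $\{\theta\in\mathbb R_+^{d+1}:\sum_j\theta_j=\eta\}$. Let $\xi=(J,V)$ be uniform on $\{0,\dots,d\}\times[0,\frac1{d+1}]$. Take $f(\theta,\xi)=(\theta_J-V)^+$ and $a=0$.

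For every $\theta$, we have $\mathbb E\,e^{-\lambda f(\theta,\xi)}\le1-\eta+(d+1)/\lambda$. The choice $\lambda=x^{-1/2}$ gives $\liminf_{x\downarrow0}R_n(x)\ge(n-4d)\eta$, which exceeds $r$ for large $n$. Hence $G(r)\ge\mathbb P[\hat z_n=0]$.

Let $M_j=\min\{V_i:J_i=j\}$, with $\min\emptyset=\infty$. Then $\hat z_n=0$ exactly when $\sum_jM_j\ge\eta$. The variables $nM_j$ converge jointly in law to independent exponentials with mean one. Thus $G(r)\ge e^{-s}\sum_{j=0}^ds^j/j!$, and we let $s\downarrow r$.

(c) Let $j=\lfloor d/2\rfloor$, and suppose that $k_0<j$. Let $\Theta$ be a product of $j$ unit disks. Let $\xi=(J,\zeta)$, where $J$ is uniform on $\{1,\dots,j\}$ and $\zeta$ is independent and uniform on the unit circle. Take $f(\theta,\xi)=1-\langle\theta_J,\zeta\rangle$ and $a=0$.

The function $\theta\mapsto\mathbb E\,e^{-\lambda f(\theta,\xi)}$ is convex, so it is largest when all components of $\theta$ are unit vectors. Therefore

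$$\mathbb E\,e^{-\lambda f(\theta,\xi)}\le\frac1{2\pi}\int_{-\pi}^\pi e^{-\lambda(1-\cos y)}\,dy\le\lambda^{-1/2}.$$

With $\lambda=1/x$, the exponent is at least $\frac{n-k_0}2\ln\frac1x-n$. The assumed bound thus gives $\mathbb P[\hat z_n<x]\le x^{(n-k_0)/2+o(1)}$ as $x\downarrow0$.

On the other hand, suppose that $J_i=i$ for $i\le j$, and that each later $\zeta_i$ lies within angle $\sqrt x$ of $\zeta_{J_i}$. Then every sampled cost at $\theta=(\zeta_1,\dots,\zeta_j)$ is at most $x/2$. Hence $\mathbb P[\hat z_n<x]\ge j^{-j}(\sqrt x/\pi)^{n-j}$, which is a contradiction for small $x$. ∎

**Remark.** The obstructions in (b) and (c) also occur for CVaR, with one extra variable for the threshold. Take $X=f$ and $L\equiv1$. On the events used above, some decision makes all sampled losses smaller than $x$, so $\hat c_{n,\alpha}<x$. Once $\beta_n\le1$, the inequality $(X-t)^+\ge X-t$ shows that the CVaR exponent is at least the exponent computed above.

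## 5 Conclusions

We proved a Chernoff inequality for the optimal value of a sampled convex program, in which the price of optimization is governed by the number of variables. It yields lower-deviation bounds with the exact exponent for optimized CVaR, under plain or importance sampling and without tail assumptions.

The numerical constants are conservative: $G_d(r)$ falls below one only near $r=44d$. It remains open whether Proposition 1 holds with $d$ discarded samples and with the bound $e^{-r}\sum_{j\le d}r^j/j!$, which would match Proposition 4(b) exactly. Another direction is to treat programs in which CVaR appears in several constraints.

## References

* D. Bartl and S. Eckstein (2024). Optimal nonparametric estimation of the expected shortfall risk. arXiv:2405.00357.
* D. Bartl and L. Tangpi (2020). Non-asymptotic convergence rates for the plug-in estimation of risk measures. arXiv:2003.10479.
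* O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy (2020). Proper learning, Helly number, and an optimal SVM bound. *COLT*.
* D. B. Brown (2007). Large deviations bounds for estimating conditional value-at-risk. *Oper. Res. Lett.* 35.
* M. C. Campi and S. Garatti (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM J. Optim.* 19.
* R. Cerf and P. Petit (2011). A short proof of Cramér's theorem in $\mathbb R$. *Amer. Math. Monthly* 118.
* A. Deo and K. Murthy (2023). Importance sampling for minimization of tail risks: A tutorial. arXiv:2307.04676.
* F. Gao and S. Wang (2011). Asymptotic behavior of the empirical conditional value-at-risk. *Insurance Math. Econom.* 49.
* V. Guigues, A. Juditsky and A. Nemirovski (2016). Non-asymptotic confidence bounds for the optimal value of a stochastic program. arXiv:1601.07592.
* M. Henk and E. Linke (2014). Cone-volume measures of polytopes. *Adv. Math.* 253.
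* H. Hult and P. Nyquist (2016). Large deviations for weighted empirical measures arising in importance sampling. *Stochastic Process. Appl.* 126.
* R. K. Kolla, Prashanth L. A., S. P. Bhat and K. Jagannathan (2018). Concentration bounds for empirical conditional value-at-risk: The unbounded case. arXiv:1808.01739.
* H. Liu and J. Tong (2024). Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664.
* C. A. Micchelli (1980). A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. *Rocky Mountain J. Math.* 10.
* M. A. Newton and A. E. Raftery (1994). Approximate Bayesian inference with the weighted likelihood bootstrap. *J. Roy. Statist. Soc. B* 56.
* R. I. Oliveira and P. Thompson (2023). Sample average approximation with heavier tails I. *Math. Program.* 199.
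* Prashanth L. A. and S. P. Bhat (2022). A Wasserstein distance approach for concentration of empirical risk estimates. *J. Mach. Learn. Res.* 23.
* Prashanth L. A., K. Jagannathan and R. K. Kolla (2020). Concentration bounds for CVaR estimation: The cases of light-tailed and heavy-tailed distributions. *ICML*.
* A. Prékopa (1973). On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)* 34.
* R. T. Rockafellar and S. Uryasev (2000). Optimization of conditional value-at-risk. *J. Risk* 2.
* D. B. Rubin (1981). The Bayesian bootstrap. *Ann. Statist.* 9.
* A. Shapiro, D. Dentcheva and A. Ruszczyński (2021). *Lectures on Stochastic Programming*, 3rd ed. SIAM.
* L. Sun and L. J. Hong (2010). Asymptotic representations for importance-sampling estimators of value-at-risk and conditional value-at-risk. *Oper. Res. Lett.* 38.
* Y. Wang and F. Gao (2010). Deviation inequalities for an estimator of the conditional value-at-risk. *Oper. Res. Lett.* 38.
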